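# Is non-adaptive rank-one tomography of real states ever easier to learn than a die?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unknown real pure state of dimension $d$ is measured $T$ times, one copy at a time, with real rank-one measurements fixed in advance. We prove that, for every $d$ and $T$, the minimax regret under logarithmic loss is at least that of a classical die with $d$ faces. For $T\ge2$, equality holds only when all the measurements lie along one orthonormal basis. The excess over the die is at most $d-1$ bits, and this is sharp for fixed $d$ as $T\to\infty$.

Both bounds come from one identity. It implies that the likelihood, summed over all outcomes and all of its local maxima, does not depend on the measurements. For Jacquet's photon polarization problem, the Shtarkov sum lies between $1+Q(T)$ and $2Q(T)$, where $Q$ is Ramanujan's function.

**Keywords:** Minimax Regret; Shtarkov Sum; Photon Polarization; Quantum Tomography

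## 1. Introduction: learning when the features can be chosen

The difficulty of a supervised learning problem depends on its features as well as on its class of hypotheses. In quantum tomography the features are the measurements, and the experimenter chooses them. We ask how much this choice can change the regret.

Jacquet [1] studies a photon of unknown linear polarization, measured along $T$ angles. His Theorem 2 states that the Shtarkov sum $S$ of this problem satisfies $\log S=\frac12\log T+O(1)$. The derivation uses a saddle point approximation and sets aside the secondary roots of the likelihood equation. The same roots later trap his gradient descents. We show that keeping all the roots makes the computation exact, in every dimension.

Precise regrets are known for memoryless sources [3,4], for regular parametric families [5], and for logistic regression with categorical features [6]. The Fisher information of a linear polarization does not depend on the measurement angle [7]. So Rissanen's formula [5] predicts the leading term of $S$ when a fixed list of measurements is repeated, but it does not compare two lists at finite $T$. Work on online learning of quantum states with logarithmic loss [8,9] bounds the order of the regret against adversarial measurements. We know of no earlier sharp lower bound for an arbitrary given sequence of measurements.

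Our first contribution is a sum rule for real pure states and non-adaptive real rank-one measurements (Theorem 1). It evaluates a family of weighted sums over the local maxima of the likelihood.

Our second contribution, in the same setting, is the inequality
$$M_{d,T}\le S\le 2^{d-1}M_{d,T},$$
where $M_{d,T}$ is the Shtarkov sum of a die. We find all cases of equality on the left, with an explicit gain when the measurements do not commute (Theorem 2). An example shows that the factor $2^{d-1}$ cannot be reduced (Theorem 3).

The weights that we put on the local maxima are not new. They go back to Aomoto and Forrester [10]. They are central to the solution of the real polarization problem by Martínez and Ortega-Moreno [11,12], and to the proof of the Gaussian product inequality by Ouimet and Greaves [13]. The polarization inequality bounds the likelihood of each outcome separately, and gives only $S\ge(d/T)^T$. Our new step is to control the high moments of these weights and sum them over the outcomes.

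## 2. Expressing the minimax regret

Let $d\ge2$. A *state* is a unit vector $\psi\in\mathbb R^d$. A *measurement* is a finite family $(v_y)$ of nonzero vectors of $\mathbb R^d$ such that
$$\sum_y v_y\otimes v_y=I. \tag{1}$$
It returns the label $y$ with probability $\langle v_y,\psi\rangle^2$. These are the real rank-one POVMs, and they include the orthonormal bases.

A *design* $x^T=(x_1,\dots,x_T)$ is a sequence of measurements $x_t=(v_{t,y})_y$, fixed before any label is seen. When the labels $y^T$ are given we write $v_t=v_{t,y_t}$. The likelihood and the Shtarkov sum are
$$P(y^T|x^T,\psi)=\prod_t\langle v_t,\psi\rangle^2,\qquad S(x^T)=\sum_{y^T}\max_\psi P(y^T|x^T,\psi).$$
By Shtarkov's theorem [2], the minimax regret is
$$\min_{\widetilde P}\max_{y^T,\psi}\log\frac{P(y^T|x^T,\psi)}{\widetilde P(y^T)}=\log S(x^T).$$
The minimum is over distributions on the labels, and is attained by $P^*=\max_\psi P/S$.

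The learning regret of [1] is $R(x^T)=D(P_S\|P^*)$, where $P_S$ is the law of the labels under the true state. Since $P_S\le\max_\psi P$, we have
$$R(x^T)\le\log S(x^T). \tag{2}$$
Our upper bounds thus apply to both regrets. Our lower bounds concern $\log S$.

We compare with a die. For $y^T\in\{1,\dots,d\}^T$, let $n_i$ count the occurrences of $i$, and let $k(y^T)$ be the number of distinct symbols. The maximum likelihood among memoryless sources is $\hat p(y^T)=\prod_t(n_{y_t}/T)$. Define
$$M_{d,T}=\sum_{y^T}\hat p(y^T),\qquad K_{d,T}=\sum_{y^T}2^{k(y^T)-1}\hat p(y^T),\qquad \bar k=\frac1{M_{d,T}}\sum_{y^T}k(y^T)\hat p(y^T).$$
Then $M_{d,T}$ is the Shtarkov sum of the *canonical design*, which repeats the standard basis. For fixed $d$ it is known [3] that
$$M_{d,T}\sim\frac{\sqrt\pi}{\Gamma(d/2)}\Big(\frac T2\Big)^{(d-1)/2}. \tag{3}$$

For $T\ge2$ we measure the incompatibility of a design by
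$$\delta(x^T)=\frac1{d\binom T2}\sum_{s<t}\sum_{y,y'}\langle v_{s,y},v_{t,y'}\rangle^2\,\sin^2\angle(v_{s,y},v_{t,y'}).$$
For unit vectors, the summand is half the squared Frobenius norm of the commutator of the two projectors.

## 3. The quantum learning on real states

The idea is to give observation $t$ a variable weight $\lambda_t$. The sums we need become polynomials in these weights. Induction on $T$ determines most of their coefficients, and the remaining ones are quadratic in each measurement vector, so that (1) applies. We first prove four lemmas, then the two main theorems.

Fix nonzero vectors $v_1,\dots,v_T$ in a Euclidean space, with Gram matrix $G$, and fix $\lambda\in(0,\infty)^T$. Put
$$a_t=\langle v_t,z\rangle,\qquad b_t=\lambda_t/a_t.$$
A *chamber* is a connected component of the set of points $z$ where all $a_t\ne0$. A *root* is a point of a chamber such that
$$z=\sum_t b_tv_t. \tag{4}$$
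At a root we have $a=Gb$. Define
$$\mu(z)=\det\Big(I+\sum_t\lambda_t\frac{v_t\otimes v_t}{a_t^2}\Big)^{-1}>0,\qquad \mathrm E_\lambda[f]=\sum_{z\text{ root}}\mu(z)f(z).$$
The empty family has the single root $0$, with weight $1$. For $A\subseteq\{1,\dots,T\}$ we write $b_A=\prod_{t\in A}b_t$ and $\lambda_A=\prod_{t\in A}\lambda_t$. We write $G_A$ for the principal submatrix, with $\det G_\emptyset=1$, and $\mathbf 1=(1,\dots,1)$.

The first lemma is known. For part (i) see [11,12], and [15] in a statistical setting. Part (ii) is the determinant orthogonality of [13]; see also [12,14].

**Lemma 1.** *(i) Each chamber contains exactly one root, and this root satisfies $|z|^2=\sum_t\lambda_t$. For $\lambda=\mathbf 1$, the roots are exactly the local maxima of $\prod_ta_t^2$ on the sphere $|z|^2=T$.*

*(ii) If the $v_t$ are linearly independent, then $\mathrm E_\lambda[b_Ab_B]=0$ for $A\ne B$, and $\mathrm E_\lambda[b_A^2]=\lambda_A/\det G_A$.*

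**Proof.** (i) The roots are the critical points of $\frac12|z|^2-\sum_t\lambda_t\log|a_t|$. On a chamber this function is strictly convex, and tends to $+\infty$ at the boundary and at infinity. It therefore has exactly one critical point there. The scalar product of (4) with $z$ gives the norm.

The product $\prod_t a_t^2$ is positive on each chamber and vanishes on its boundary. So it attains a maximum on the part of the sphere inside each chamber, and it has no local maximum outside the chambers. At a local maximum, the Lagrange condition reads $\sum_tv_t/a_t=cz$. The scalar product with $z$ gives $c=1$, so the point is a root.

(ii) There are $2^T$ chambers, hence $2^T$ roots. Take two roots $z,z'$ and put $D=\operatorname{diag}(b_tb'_t/\lambda_t)$. Expanding in principal minors gives
$$\det(I+DG)=\sum_A b_Ab'_A\frac{\det G_A}{\lambda_A}.$$
If $z=z'$, this equals $1/\mu(z)$ by Sylvester's determinant identity. If $z\neq z'$ it vanishes, because $b\ne b'$ and $DG(b-b')=D(a-a')=b'-b$. Thus the square matrix with entries $b_A(z)\sqrt{\mu(z)\det G_A/\lambda_A}$, indexed by $(z,A)$, has orthonormal rows. Its columns are then orthonormal too. □

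To treat dependent vectors of $\mathbb R^d$, we lift them to $v_t^\varepsilon=(v_t,\varepsilon e_t)\in\mathbb R^d\times\mathbb R^T$. These are independent for $\varepsilon\ne0$. A superscript $\varepsilon$ refers to the lifted family.

**Lemma 2.** *Fix $\lambda$, and let $f$ be continuous on $\mathbb R\times\mathbb R^{d+T}$. As $\varepsilon\to0$,*
$$\mathrm E^\varepsilon_\lambda[f(\varepsilon,\cdot)]\to\mathrm E_\lambda[f(0,(\cdot,0))].$$
*In particular $\mathrm E_\lambda[1]=1$ for every family of nonzero vectors.*

**Proof.** At $\varepsilon=0$ the roots are the points $(z,0)$, with $z$ an original root, and the weights are unchanged. The Jacobian determinant of $z\mapsto z-\sum_t\lambda_tv_t/a_t$ is $1/\mu\ne0$. By the implicit function theorem, each of these roots continues to a locally unique root for small $\varepsilon$. Its position and weight are continuous in $\varepsilon$.

The other lifted roots number at most $2^T$ and lie on a fixed sphere. A limit point of them with all $a_t\neq0$ would be a root at $\varepsilon=0$, contradicting local uniqueness. So $\min_t|a_t^\varepsilon|\to0$ at these roots. Their weights tend to zero, since
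$$\mu^\varepsilon\le\min_t\big(1+\lambda_t|v_t|^2/(a_t^\varepsilon)^2\big)^{-1}.$$
This proves the convergence. The last assertion follows from Lemma 1(ii) with $A=\emptyset$. □

Below, $[\lambda^\alpha]$ extracts the coefficient of the monomial with multi-index $\alpha$. Part (c) of the next lemma is an inversion formula of Lagrange–Good type. The case $m=1$ corresponds to the second moment identities of [12,13].

**Lemma 3.** *Let $v_1,\dots,v_T\in\mathbb R^d$ be nonzero, and let $f$ be a homogeneous polynomial of degree $2m$ on $\mathbb R^d$.*

*(a) $\mathrm E_\lambda[f]$ is a homogeneous polynomial of degree $m$ in $\lambda$.*

*(b) Setting $\lambda_t=0$ in this polynomial gives the corresponding polynomial for the same $f$ and the family with $v_t$ removed.*

*(c) If $f=a^\alpha g$, where $|\alpha|=m$ and $g$ is a polynomial, then*
$$[\lambda^\alpha]\,\mathrm E_\lambda[f]=[b^\alpha]\,g\Big(\sum_tb_tv_t\Big).$$

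**Proof.** Suppose first that the vectors are independent. Regard $b$ and $\lambda$ as indeterminates of degrees $1$ and $2$, and put $z=\sum_tb_tv_t$ and $a=Gb$. Write $\equiv$ for congruence modulo the polynomials $a_tb_t-\lambda_t$, which vanish at the roots.

If $r\notin A$ then $b_rb_A=b_{A\cup\{r\}}$. If $r\in A$, we solve the equations $a_s=(Gb)_s$, $s\in A$, for $b_r$. Multiplying by $b_A$ gives
$$b_rb_A\equiv\sum_{s\in A}(G_A^{-1})_{rs}\Big(\lambda_sb_{A\setminus\{s\}}-\sum_{j\notin A}G_{sj}b_{A\cup\{j\}}\Big). \tag{5}$$
By multiplying one variable at a time, we reduce any polynomial $h$ to the form $\sum_Ac_A(\lambda)b_A$, with polynomial coefficients $c_A$. The reduction preserves degrees. Lemma 1(ii) gives $\mathrm E_\lambda[h]=c_\emptyset(\lambda)$, which proves (a).

If $t\in A$, every term on the right of (5) contains $b_t$ or $\lambda_t$. Starting the reduction from $b_t$, we deduce that
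$$\lambda_t\ \text{ divides }\ \mathrm E_\lambda[b_th]\quad\text{for every polynomial }h. \tag{6}$$

For (b), put $z'=z-b_tv_t$ and $a'_s=a_s-G_{st}b_t$. The reduction for the smaller family is a polynomial identity
$$f(z')=\sum_{A\not\ni t}c'_Ab_A+\sum_{s\ne t}h_s\cdot(a'_sb_s-\lambda_s),$$
in which $c'_\emptyset$ is the polynomial attached to that family. Now $f(z)-f(z')$ is a multiple of $b_t$, and $a'_sb_s-\lambda_s\equiv-G_{st}b_sb_t$. By (6) and Lemma 1(ii), $\lambda_t$ divides $\mathrm E_\lambda[f]-c'_\emptyset$.

For (c), expand $g$ in monomials $b^\beta$ with $|\beta|=m$. If $\beta=\alpha$ then $a^\alpha b^\beta\equiv\lambda^\alpha$. Otherwise $\beta_t>\alpha_t$ for some $t$, and $a^\alpha b^\beta\equiv\lambda_t^{\alpha_t}b_th$ for some polynomial $h$. By (6), the contribution of this term is divisible by $\lambda_t^{\alpha_t+1}$, so it does not contain the monomial $\lambda^\alpha$.

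For dependent vectors, let $\pi$ be the projection of $\mathbb R^{d+T}$ onto $\mathbb R^d$. Apply the above to the lifted family, with $f\circ\pi$ in (a) and (b), and with $(a^\varepsilon)^\alpha\,(g\circ\pi)$ in (c). By Lemma 2 the resulting polynomials converge at each positive $\lambda$, for the full family and for the smaller one. Polynomials of bounded degree that converge pointwise on an open set converge coefficientwise. So all three statements pass to the limit. □

We will use (1) in the following form: for any quadratic form $q$, we have $\sum_yq(v_y)=\operatorname{tr}q$. Applying this one variable at a time gives the *trace principle*. If a polynomial is homogeneous of degree $2$ in each of several vectors $v_t$, its sum over their labels does not depend on the corresponding measurements.

The last lemma is needed only for the gain due to incompatibility.

**Lemma 4.** *Let $T\ge2$, let $v_1,v_2\in\mathbb R^d$ be nonzero, and let $x_3,\dots,x_T$ be measurements. Then*
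$$\sum_{y_3,\dots,y_T}\mathrm E_{\mathbf 1}\Big[a_1a_2\prod_{t\ge3}a_t^2\Big]=\nu\,\langle v_1,v_2\rangle,\qquad \nu=\frac{T^TM_{d,T}\,(T-\bar k)}{d\,T(T-1)}.$$

**Proof.** Let $N(\lambda)$ be the same sum with general weights. It is a homogeneous polynomial of degree $T-1$. We show by induction on $T$ that each of its coefficients is $\langle v_1,v_2\rangle$ times a number independent of $v_1$, $v_2$ and the measurements.

Set $\lambda_t=0$ for some $t\ge3$. By Lemma 3(b) we may use the roots of the family without $v_t$, which do not depend on $y_t$. At these roots,
$$\sum_{y_t}a_t^2=|z|^2=\sum_{s\ne t}\lambda_s. \tag{7}$$
So $N$ becomes $\sum_{s\ne t}\lambda_s$ times the sum for the family without $x_t$. The induction hypothesis thus covers every monomial that misses some $\lambda_t$ with $t\ge3$.

The remaining monomials are $\lambda^\alpha=\lambda_j\lambda_3\cdots\lambda_T$ with $1\le j\le T$. For $T=2$ there are no others, which starts the induction. Put $\beta=(1,1,2,\dots,2)$, so that $\beta\ge\alpha$. By Lemma 3(c), the coefficient of $\lambda^\alpha$ before summing over the labels is
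$$[b^\alpha]\prod_t(Gb)_t^{\beta_t-\alpha_t}.$$
This is a polynomial in the scalar products, homogeneous of degree $\beta_t$ in each $v_t$. By the trace principle, its sum over $y_3,\dots,y_T$ is a bilinear form in $v_1,v_2$ that does not depend on the measurements. Applying one orthogonal map to all the vectors shows that this form is orthogonally invariant. It is therefore a multiple of $\langle v_1,v_2\rangle$.

To find the constant at $\lambda=\mathbf 1$, take the canonical design with $v_1=v_2=e_i$, and sum over $i$. The roots satisfy $z_j^2=n_j$, so
$$d\nu=T^T\sum_{y^T:\,y_1=y_2}\hat p(y^T)/n_{y_1}.$$
By symmetry, the same holds for each of the $T(T-1)$ ordered pairs of distinct positions. We add these equalities and use $\sum_{s\ne t}1_{\{y_s=y_t\}}/n_{y_s}=T-k(y^T)$. □

Let $\mathcal C(y^T)$ be the set of local maxima of $P(y^T|x^T,\cdot)$ on the unit sphere, and put
$$H(\psi)=\frac1T\sum_t\frac{v_t\otimes v_t}{\langle v_t,\psi\rangle^2}.$$

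**Theorem 1 (sum rule).** *For every non-adaptive design of $T\ge1$ real rank-one measurements in dimension $d$, and every real $u$,*
$$\sum_{y^T}\sum_{\psi\in\mathcal C(y^T)}P(y^T|x^T,\psi)\,\frac{\det(I+uH(\psi))}{\det(I+H(\psi))}=\sum_{y^T\in\{1,\dots,d\}^T}(1+u)^{k(y^T)}\hat p(y^T). \tag{8}$$

**Proof.** Define
$$W=\prod_ta_t^2\cdot\det\Big(I+u\sum_t\lambda_t\frac{v_t\otimes v_t}{a_t^2}\Big)=\sum_Au^{|A|}\lambda_A\det G_A\prod_{t\notin A}a_t^2,$$
and let $Z_T(\lambda)=\sum_{y^T}\mathrm E_\lambda[W]$. By Lemma 1(i), with $z=\sqrt T\psi$, the left side of (8) is $T^{-T}Z_T(\mathbf 1)$. By Lemma 3(a), $Z_T$ is a homogeneous polynomial of degree $T$ in $T$ variables. We prove by induction, from $Z_0=1$, that it does not depend on the design.

At $\lambda_t=0$, the polynomial $W$ equals $a_t^2$ times its counterpart for the family without $v_t$. Lemma 3(b) and (7) give
$$Z_T(\lambda)\big|_{\lambda_t=0}=\Big(\sum_{s\ne t}\lambda_s\Big)\,Z_{T-1}\big((\lambda_s)_{s\ne t}\big).$$
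This determines every coefficient except that of $\lambda_1\cdots\lambda_T$.

For that coefficient, apply Lemma 3(c) to the term indexed by $A$, with $a^\alpha=g=\prod_{t\notin A}a_t$. The coefficient of $b_{A^c}$ in $\prod_{t\notin A}(Gb)_t$ is the permanent of $G_{A^c}$. Hence
$$[\lambda_1\cdots\lambda_T]\,Z_T=\sum_{y^T}\sum_Au^{|A|}\det G_A\ \operatorname{per}G_{A^c}.$$
Each term is homogeneous of degree $2$ in each $v_t$. By the trace principle, this coefficient does not depend on the design either.

It remains to evaluate the left side of (8) on the canonical design. A sequence with $k$ distinct symbols has $2^k$ local maxima, given by $\psi_i=\pm\sqrt{n_i/T}$. At each of them $P=\hat p(y^T)$, and $H$ is a projector of rank $k$. The ratio of determinants is $(1+u)^k/2^k$, which gives (8). □

**Theorem 2.** *For real pure states and every non-adaptive design of $T\ge1$ real rank-one measurements in dimension $d$,*
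$$M_{d,T}\le S(x^T)\le K_{d,T}\le2^{\min(d,T)-1}M_{d,T}. \tag{9}$$
*For $T\ge2$ we have, more precisely,*
$$S(x^T)\ge M_{d,T}\Big(1+\frac{2(T-\bar k)^2}{T(T-1)}\,\delta(x^T)^2\Big), \tag{10}$$
*and $S(x^T)=M_{d,T}$ if and only if all the vectors of the design lie on the axes of one orthonormal basis.*

**Proof.** Take $u=0$ in (8). For each $y^T$ the weights $1/\det(I+H)$ are positive, and they sum to $1$ by Lemma 2. The inner sum is thus at most $\max_\psi P$, which gives $M_{d,T}\le S$.

Take $u=1$. The set $\mathcal C(y^T)$ contains two antipodal global maxima, so $2S\le2K_{d,T}$. The last inequality of (9) follows from $k\le\min(d,T)$.

For (10), fix $y^T$ and put
$$F=\prod_ta_t^2,\qquad F^*=\max_{|z|^2=T}F,\qquad L=\mathrm E_{\mathbf 1}[F],\qquad N_{st}=\mathrm E_{\mathbf 1}\Big[a_sa_t\prod_{j\ne s,t}a_j^2\Big].$$
Thus $N_{st}=\mathrm E_{\mathbf 1}[Fb_sb_t]$. For independent vectors, Lemma 1(ii) and Bessel's inequality give
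$$L^2+\sum_{s<t}\det G_{\{s,t\}}\,N_{st}^2\le\mathrm E_{\mathbf 1}[F^2]\le F^*L. \tag{11}$$
This extends to dependent vectors by Lemma 2, because the lifted maximum tends to $F^*$.

Let $\varphi_{st}$ be the angle between $v_s$ and $v_t$, and put $c_{st}=\langle v_s,v_t\rangle\sin^2\varphi_{st}$. Then
$$c_{st}^2=\cos^2\varphi_{st}\,\sin^2\varphi_{st}\,\det G_{\{s,t\}}\le\tfrac14\det G_{\{s,t\}}.$$
By (11) and the Cauchy–Schwarz inequality,
$$\Big(\sum_{s<t}c_{st}N_{st}\Big)^2\le\frac14\binom T2L\,(F^*-L).$$
We have $\sum_{y^T}F^*=T^TS$, and Theorem 1 gives $\sum_{y^T}L=T^TM_{d,T}$. A second use of Cauchy–Schwarz, now over $y^T$, yields
$$\Big(\sum_{y^T}\sum_{s<t}c_{st}N_{st}\Big)^2\le\frac14\binom T2T^{2T}M_{d,T}\,(S-M_{d,T}).$$
By Lemma 4, applied to each pair $s<t$, the sum on the left equals
$$\nu\, d\binom T2\delta=\tfrac12\,T^TM_{d,T}\,(T-\bar k)\,\delta.$$
Substituting this value gives (10).

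Suppose that $S=M_{d,T}$ and $T\ge2$. Constant sequences have $k=1$, so $\bar k<T$, and (10) forces $\delta=0$. Two vectors from different measurements are then parallel or orthogonal. A vector of $x_s$ cannot be orthogonal to all of $x_t$, so all the measurements use the same lines. These lines are mutually orthogonal and span $\mathbb R^d$.

Conversely, suppose that all vectors lie on such axes. Then $\max_\psi P$ is $\prod_t|v_t|^2$ times the value of $\hat p$ at the sequence of axes. By (1), the squared lengths of the vectors of $x_t$ on each axis sum to $1$. Hence $S=M_{d,T}$. □

**Remark:** Enlarging the class of states can only increase $S$, and a repeated basis always gives a die. So $\log M_{d,T}$ is also the least minimax regret over these real designs when the unknown state may be complex or mixed.

## 4. Sharpness, secondary maxima and polarized photons

The lower bound in (9) is attained for every $d$ and $T$. We now show that the upper bound is attained in the limit.

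**Theorem 3.** *Fix $d$ and $m$ real rank-one measurements whose outcome probabilities, taken together, determine every real state up to sign. For the design that cycles through them, $S(x^T)/M_{d,T}\to2^{d-1}$ as $T\to\infty$.*

For example, take the standard basis and, for each $i<j$, the basis obtained by replacing $e_i,e_j$ with $(e_i\pm e_j)/\sqrt2$. These determine all the products $\psi_i\psi_j$.

**Proof.** By (9) we only need a lower bound. We use the standard Laplace argument behind Rissanen's formula. Put $\hat P(y^T)=\max_\psi P$ and $J(y^T)=\int P(y^T|x^T,\phi)\,d\phi$, where $d\phi$ is surface measure on the sphere. Then
$$S(x^T)=\int\sum_{y^T}P(y^T|x^T,\psi)\,\frac{\hat P(y^T)}{J(y^T)}\,d\psi. \tag{12}$$

List the vectors of the $m$ measurements as $w_i$. Fix $\psi$ orthogonal to none of them, and draw the labels under $\psi$. Almost surely, the frequency $\hat q_i$ of $w_i$ tends to $q_i=\langle w_i,\psi\rangle^2/m>0$. The normalized log-likelihood is $f_T(\phi)=\sum_i\hat q_i\log\langle w_i,\phi\rangle^2$. Let $f$ be the same function with $q_i$ in place of $\hat q_i$. Then $e^{f_T}\to e^f$ uniformly on the sphere, and $f_T\to f$ with two derivatives near $\psi$.

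By Gibbs' inequality and the hypothesis, $f$ is maximal only at $\pm\psi$. Along a great circle through $\psi$ with unit tangent $e$, its second derivative at $\psi$ is
$$-2\sum_iq_i\Big(1+\frac{\langle w_i,e\rangle^2}{\langle w_i,\psi\rangle^2}\Big)=-4.$$
Given $\eta\in(0,4)$, we can therefore choose a small spherical cap $B$ around $\psi$ and a constant $c>0$ such that, for large $T$:

- $f_T$ attains its maximum in the interior of $B$;
- its second derivative along unit-speed great circles in $B$ is at most $-(4-\eta)$;
- $f_T\le\max f_T-c$ outside $B\cup(-B)$.

In normal coordinates at the maximizer, surface measure is at most Lebesgue measure. Hence
$$J/\hat P\le2\Big(\frac{2\pi}{(4-\eta)T}\Big)^{(d-1)/2}+O(e^{-cT}).$$
So almost surely $\liminf T^{-(d-1)/2}\hat P/J\ge\frac12(2/\pi)^{(d-1)/2}$. The sphere has area $2\pi^{d/2}/\Gamma(d/2)$, and Fatou's lemma in (12) gives
$$\liminf_{T\to\infty}T^{-(d-1)/2}S(x^T)\ge\frac{\sqrt\pi\,2^{(d-1)/2}}{\Gamma(d/2)}.$$
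Comparison with (3) ends the proof. □

We return to the photons of [1]. Here $d=2$, $\psi=(\cos\theta,\sin\theta)$, and $x_t$ is the angle of an orthonormal basis. Ramanujan's function is
$$Q(T)=\sum_{j=1}^T\frac{T!}{(T-j)!\,T^j}=\sqrt{\frac{\pi T}2}-\frac13+O(T^{-1/2}).$$
It is classical that $M_{2,T}=1+Q(T)$; see [16] for both facts. Only the two constant sequences have $k=1$, so $K_{2,T}=2M_{2,T}-2=2Q(T)$.

Write $\ell_{y^T}(\theta)=-\log P(y^T|x^T,\theta)$. Theorem 1 with $u=1$ becomes
$$\sum_{y^T}\ \sum_{\theta\in[0,\pi):\ \ell'_{y^T}(\theta)=0}P(y^T|x^T,\theta)=2Q(T)\qquad\text{for all angles }x^T. \tag{13}$$
The left side is what the Fourier integral (16) of [1] formally represents, when it is taken over one period and no root is discarded. The secondary maxima therefore carry a total likelihood of exactly $2Q(T)-S(x^T)$. Theorem 2 gives
$$1+Q(T)\le S(x^T)\le2Q(T). \tag{14}$$
Equality holds on the left exactly when all the angles agree modulo $\pi/2$. By Theorem 3, alternating the angles $0$ and $\pi/4$ gives $S\sim2Q(T)$. So the $O(1)$ term in Theorem 2 of [1] has the sharp limiting bounds $\frac12\log\frac\pi2$ and $\frac12\log2\pi$.

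Two statements of [1] need correction. The value $S\sim\sqrt{2T/\pi}$, given at the end of the proof of its Theorem 2, lies below the minimum in (14). Also, (2) shows that the learning regret is at most $\log 2Q(T)$. The $O(\sqrt T)$ estimate of its Theorem 1 therefore cannot be read as a lower bound.

Finally, two examples show the role of our hypotheses.

*The lower bound can fail for joint measurements.* Two photons measured in the Bell basis give the probabilities $\frac12$, $\frac12\cos^22\theta$, $\frac12\sin^22\theta$ and $0$. The Shtarkov sum is $3/2$, whereas $M_{2,2}=5/2$.

*The sum rule can fail for adaptive measurements.* Take $T=3$ and $x_1=x_2=0$, and consider the four label sequences with $y_1\ne y_2$.

- If $x_3=0$, each has two maxima of height $4/27$. Together they contribute $32/27$ to (13).
- If $x_3=\pi/4$, each has likelihood $w^2(1\pm w)/8$ with $w=\sin2\theta$, whose maxima in $\theta$ have heights $1/4$, $1/54$ and $1/54$. Together they contribute $31/27$.

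Choosing $x_3=0$ when $y_1\ne y_2$, and $x_3=\pi/4$ otherwise, thus gives the total $2Q(3)+1/27$.

## 5. Conclusion

For real pure states and non-adaptive real rank-one measurements, the least minimax regret is exactly that of a die, at every dimension and sample size. Any incompatibility between the measurements raises it, and no design raises it by more than $d-1$ bits. Neither bound can be improved uniformly in $T$.

We do not know whether the lower bound holds for adaptive designs or for complex rank-one measurements. Our proof covers neither case. The sum rule can fail in the first, and the chambers that provide the positive weights do not exist in the second.
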